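# Certified Optimal Clustering of Partially Observed Graphs Below the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find, with a proof of optimality, the clustering of a partially observed graph that has the fewest disagreements. Consider the planted partition model with $n$ nodes, smallest cluster size $K$, observation probability $p_0$ and error rate $\tau$, and put $\delta=1-2\tau$. Chen, Jalali, Sanghavi and Xu solve the problem when $p_0\delta^2\gtrsim n\log^2n/K^2$. Later work recovers the planted clusters when $p_0\delta^2\gtrsim \tau n/K^2+\log n/K$, and recovery needs the $\log n$.

We show that optimization does not need it. For clusters of comparable polynomial size, a polynomial-time algorithm finds and certifies an optimal clustering when $p_0\delta^2\gtrsim\tau n/K^2+\log(2/\delta)/K$. For arbitrary sizes, the same holds with $n$ in place of $\tau n$. Both guarantees tolerate an adversary who corrects errors. The coefficient of $\log(1/\delta)/K$ can be any number above $4$, and against this adversary no number below $4$ works unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

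## 1 Introduction

Our input is a graph in which each pair of nodes is reported as an edge, reported as a non-edge, or not reported. A clustering *disagrees* with a reported edge that it separates, and with a reported non-edge that it keeps together. We want an *optimal* clustering: one with the fewest disagreements, using any number of clusters.

The problem is NP-hard. Chen, Jalali, Sanghavi and Xu (2014), henceforth CJSX, gave a convex algorithm that returns an optimal clustering or reports failure. Their main theorem says that it succeeds on the planted partition model when
$$p_0\delta^2\ge C\,\frac{n\log^2n}{K^2}.\tag{1}$$

This guarantee and its successors show that the algorithm returns the planted clustering. That requires order $\log n$ observations between each node and its own cluster, since otherwise some nodes have none. When comparisons are costly, we may have only a constant number. The planted clustering is then typically not optimal, and the optimum differs from it on a constant fraction of the nodes. We show that the optimum can still be computed and certified, even with $n^{0.99}$ clusters.

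### 1.1 Our Approach

We use convex optimization to locate the clusters roughly. We then prune them to a *core* of well-attached nodes, and verify that some optimal clustering respects the core. The remaining *free* nodes are placed by exact optimization.

With few clusters, the observed pairs among free nodes form small components. With many clusters this fails badly, because a free node can have polynomially many observed free neighbors. We handle this by bounding which clusters a free node could join, and keeping a non-edge only if its ends could join the same one. Each component of the resulting graph is a tree plus a bounded number of edges.

### 1.2 Related Work

#### 1.2.1 Correlation Clustering

The objective is due to Bansal, Blum and Chawla (2004). Mathieu and Schudy (2010) studied fully observed semirandom instances, and we use their relaxation and their type of adversary. Makarychev, Makarychev and Vijayaraghavan (2015) give approximation algorithms for semirandom instances with partial information.

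#### 1.2.2 Planted Partition Model

The benchmark for exact recovery of many clusters by convex optimization is Chen and Xu (2016). Sharp constants are known for a fixed number of clusters (Hajek, Wu and Xu, 2016) and for logarithmically many (Guo, Fang and Lu, 2026). Fei and Chen (2019) bound the error of a relaxation that is not tight, and Section 3.2.2 builds on their decomposition of the noise. Chin, Mossel, Sohn and Wein (2025) study weak recovery with polynomially many clusters.

The closest work is Coja-Oghlan (2006). It finds and certifies a minimum *bisection* below the recovery threshold, when the signal-to-noise ratio exceeds a large multiple of the logarithm of the degree. The plan of fixing a core and optimizing the remainder comes from that paper and from Alon and Kahale (1997). Here the number of clusters is unknown and unbounded, and a constant signal suffices even when the observed degree is polynomial in $n$.

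#### 1.2.3 Partially Observed Graphs

Chen, Sanghavi and Xu (2014) and Vinayak, Oymak and Hassibi (2014) give further exact recovery guarantees with missing data. Table 1 also includes the bound of Chen and Xu, applied after treating missing pairs as non-edges.

| Result | Order of $p_0\delta^2$ required | Cluster sizes | Output |
|---|---|---|---|
| CJSX | $n\log^2n/K^2$ | arbitrary | certified optimum |
| Chen and Xu | $\tau n/K^2+\log n/K$ | equal | planted clustering |
| Theorem 2(a) | $n/K^2+\log(1/\delta)/K$ | arbitrary | certified optimum |
| Theorem 2(b) | $\tau n/K^2+\log(2/\delta)/K$ | comparable, polynomial | certified optimum |

*Table 1: Comparison with earlier guarantees. Every row forces $\log(1/\delta)\le\frac12\log n$.*

## 2 Main Results

Let $V=[n]$. Let $A^+$ and $A^-$ be the adjacency matrices of the observed edges and observed non-edges, which we call *positive* and *negative* pairs. Put $W=A^+-A^-$ and $G=A^++A^-$. We write $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$, $J$ for the all-ones matrix, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the entrywise norm. The *excess* of a connected graph is its number of edges outside a spanning tree.

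A clustering is identified with its $0/1$ same-cluster matrix $Y$. It is optimal exactly when it maximizes $\langle W,Y\rangle$. Every clustering lies in
$$\mathcal F=\{Y\succeq0:\ Y_{ii}=1,\ Y_{ij}\ge0,\ Y_{ij}+Y_{jk}-Y_{ik}\le1\ \text{ for all }i,j,k\}.$$

### 2.1 Algorithm

Fix an integer $b\ge1$, and put $c=24b$, $h_0=128b$ and $\alpha=1/(1024b^2)$. The algorithm runs the two procedures below for all values of their parameters in $[n]$. It returns the first output obtained, or reports failure. A run is abandoned if a step cannot be carried out or a test fails.

Semidefinite programs are solved to accuracy $2^{-n}$, and a test passes only if the computed bound implies it. All our estimates leave room for this error.

**Procedure I** (parameters $h,m$).

1. Let $X$ maximize $\langle W,X\rangle$ over $\mathcal F$. Cluster the fully observed graph $\{ij:X_{ij}>1/2\}$ by the deterministic 4-approximation of Charikar, Guruswami and Wirth (2005). Let $P_1,\dots,P_r$ be the clusters with more than $m$ nodes.
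2. Repeat $n$ times: simultaneously assign each $v\in V$ to a set $P_l$ maximizing $W(v,P_l)$. Call the resulting clustering $Y_P$, and put $\kappa=\min_l|P_l|$.
3. Let $H$ be the largest set such that every $v\in H\cap P_k$ satisfies
$$W(v,P_k)>4h,\quad W(v,P_l)\le0\ \ (l\ne k),\quad G(v,V)\le 2nh/m,\quad G(v,V\setminus H)\le h.$$
4. Test that $\kappa>m$, that $\lambda_{\max}(G[H]-\frac h{2m}J)\le h/2$, and that each component of $G[V\setminus H]$ has at most $\log n$ nodes.
5. Find the best clustering $\hat Y$ that keeps each $H\cap P_l$ together and keeps these sets apart.
6. Output $\hat Y$ if $\max\{\|Y-Y_P\|_1:Y\in\mathcal F,\ \langle W,Y\rangle\ge\langle W,\hat Y\rangle-1\}\le m\kappa/2$. This objective is affine on $\mathcal F$.

**Procedure II** (parameters $r,K,\nu,g$ with $\nu\ge h_0/\alpha$). Put $K'=\lceil K/2\rceil$ and $V_0=\{v:A^+(v,V)\le g\}$.

1. For $l=1,\dots,r$, maximize $\langle A^+,X\rangle$ over matrices indexed by $V_0$ with
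$$X\succeq0,\quad \operatorname{tr}X=1,\quad 0\le X_{ij}\le X_{ii},\quad X(i,V_0)=K'X_{ii},\quad X(i,S_k)\le \tfrac{K'}2X_{ii}\ \ (k<l).$$
Among the vectors $x=X_{i\cdot}/X_{ii}$ with $X_{ii}\ge n^{-2}$, take one maximizing $x^\top A^+x$. Set $S_l=\{v\in V_0:(A^+x)_v\ge\nu/4\}$.
2. For each $l$, repeat $S_l\leftarrow\{v\in V_0:A^+(v,S_l)\ge\nu/2\}$ a total of $n$ times. Discard nodes lying in two of the sets. Let $H_l$ be the largest subset of $S_l$ that induces minimum positive degree at least $\nu/2$.
3. Write $H=\bigcup_lH_l$ and $F=V\setminus H$. Let $F_k$ be the union of the components of $A^+[F]$ that have a positive pair to $H_k$. Updating these sets as we go, move to $F$ any $v\in H_k$ that violates one of
$$W(v,H_k)\ge\tfrac\nu2,\quad G(v,H_k)\le3b\nu,\quad A^+(v,H_l)\le\alpha\nu\ \ (l\neq k),\quad A^+(v,F)+A^-(v,F_k)\le h_0.$$
4. Let $\mathcal I$ be the graph on $F$ of observed pairs lying within one $F_k$ or within one component of $A^+[F]$. Test the following.
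   - (T1) For every $k$, $K/2\le|H_k|\le2bK$, and the Laplacian with weights $W[H_k]$ is $\succeq\frac\nu4(I-J/|H_k|)$.
   - (T2) Let $M$ equal $A^+-\frac12A^-$ between different sets $H_k$, and $0$ elsewhere. Then $\langle M,X\rangle\le\alpha\nu$ for all entrywise nonnegative $X\succeq0$ of trace one.
   - (T3) Between any two sets $H_k,H_l$ there are at least $\nu K/2$ negative pairs forming a graph of maximum degree at most $2b\nu$. This is a maximum flow computation.
   - (T4) Every component of $\mathcal I$ has excess at most $c$.
5. Output an optimal clustering, computed as in Section 3.1.

As with the algorithm of CJSX, an output can always be trusted.

**Theorem 1.** *For fixed $b$ the algorithm runs in polynomial time. On every input, any clustering it outputs is optimal.*

### 2.2 Performance Analysis

**Definition (Semirandom model with partial observations).** The nodes are partitioned into clusters $C_1,\dots,C_r$ of sizes $K_l$, with matrix $Y^*$ and $K=\min_lK_l$. Let $\tau<1/2$. Independently for each pair, $Z_{ij}$ equals $1$ (correct), $-1$ (an error) or $0$ (unobserved), with probabilities $p_0(1-\tau)$, $p_0\tau$ and $1-p_0$. Put $Z_{ii}=0$ and $W^0_{ij}=Z_{ij}(2Y^*_{ij}-1)$. An adversary who sees everything corrects any set of errors in $W^0$, producing $W$.

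The model of CJSX, with densities $p,q$ and $\tau=\max\{1-p,q\}$, is the case of independent corrections. Write $\delta=1-2\tau$ and $s=Kp_0\delta^2$.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ and integer $b\ge1$ there is a constant $C$ with the following property. Suppose that*
$$p_0\delta^2\ge(4+\varepsilon)\frac{\log(1/\delta)}K\tag{2}$$
*and that one of the following holds:*

*(a) $p_0\delta^2\ge Cn/K^2$;*

*(b) $p_0\delta^2\ge C(\tau n/K^2+1/K)$, $K\ge n^{1/b}$, and $\max_lK_l\le bK$.*

*Then with probability $1-O(n^{-10})$ the algorithm outputs an optimal clustering, whatever the adversary does. If (a) holds and $s\ge25\log n$, then with this probability $Y^*$ is also the unique maximizer of $\langle W,Y\rangle$ over $\mathcal F$.*

Condition (1), with a large constant, implies (2), (a) and $s\ge25\log n$. So the theorem covers the range of CJSX and returns the planted clustering there.

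- *Observation probability.* For fixed $\tau$ and $K=\Theta(n)$, a total of $O(n)$ observations suffices. CJSX need order $n\log^2n$, and exact recovery needs order $n\log n$.
- *Cluster size.* Case (b) allows $K\ll\sqrt n$. If $\tau=O(K/n)$ and $\delta$ is bounded below, then $p_0=O(1/K)$ suffices.
- *Tradeoffs.* The condition does not depend on $p_0$ and $\delta$ through $p_0\delta^2$ alone. Theorem 3 shows that the extra $\log(1/\delta)$ is necessary.
- *Where the order is unchanged.* When $\tau n/K\gtrsim\log n$, case (b) has the same order as the bound of Chen and Xu.

### 2.3 Lower Bounds

**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and $\gamma>0$. Let $p_0$, $\tau$ and the cluster sizes be computable in time polynomial in $n$, and suppose that for all large $n$*
$$p_0\le n^{-\gamma},\qquad\delta\le(\log n)^{-16/\varepsilon},\qquad1\le s\le(4-\varepsilon)\log(1/\delta).$$
*If a randomized polynomial-time algorithm returns an optimal clustering with probability at least $3/4$ against every adversary, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

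Two equal clusters with $s$ close to $(4-\varepsilon)\log(1/\delta)$ satisfy (a) for any fixed $C$ and large $n$. Hence the constant $4$ in (2) is sharp unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We prove no lower bound for the term $\tau n/K^2$. It has the order of the Kesten–Stigum bound. In the ordinary block model, Chin et al. (2025) show that this bound limits low-degree recovery with at most $n^{1/2-\Omega(1)}$ clusters, and that weak recovery can beat it with at least $n^{1/2+\Omega(1)}$.

## 3 Proofs

We prove Theorems 1 and 2 here, and Theorem 3 in Appendix B.

### 3.1 Proof of Theorem 1

**Lemma 4.** *Let a clustering have clusters $P_l$ of size at least $\kappa>m$. Any clustering within $\ell_1$ distance $m\kappa/2$ of it has distinct clusters $Q_l$ with $\sum_l|P_l\triangle Q_l|\le m$.*

*Proof.* Let $Q_l$ have the largest intersection $a_l$ with $P_l$. At least $|P_l|(|P_l|-a_l)$ ordered pairs in $P_l$ are split, so $a_l>\kappa/2$. If $Q_l=Q_k$ with $l\ne k$, the distance exceeds $\kappa^2/2$, which is impossible. Finally, the matrices differ on the disjoint sets $(P_l\cap Q_l)\times(P_l\triangle Q_l)$. ∎

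**Lemma 5.** *If Procedure I passes step 4, every optimal $Y$ with $\|Y-Y_P\|_1\le m\kappa/2$ is among the clusterings searched in step 5.*

*Proof.* Take $Q_l$ from Lemma 4, and put $U=\bigcup_l(P_l\triangle Q_l)$ and $S=U\cap H$. A node $v\in S\cap P_k$ lies in a cluster $Q\ne Q_k$. Either $Q$ is some other $Q_l$ or $Q\subseteq U$. In both cases $W(v,Q)\le G(v,U)$. Optimality gives
$$W(v,Q)\ge W(v,Q_k)>4h-G(v,U).$$
So $G(v,U)>2h$, and hence $G(v,S)>h$. But $|S|\le m$, so the eigenvalue test gives $G(S,S)\le h|S|$. Thus $S=\emptyset$. ∎

Step 6 verifies the distance bound for every optimal clustering, so the output of Procedure I is optimal. In step 5, clusters disjoint from $H$ can be split along the components of $G[V\setminus H]$ at no cost. The components are therefore independent subproblems. One with $t\le\log n$ nodes is solved by dynamic programming over subsets, in time $3^t\operatorname{poly}(n)$.

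**Lemma 6.** *If Procedure II passes step 4, some optimal clustering places the sets $H_k$ in distinct clusters, with the cluster of $H_k$ contained in $H_k\cup F_k$.*

*Proof.* Take any clustering $Y$. Call $k$ *intact* if some cluster $Q_k$ misses at most $K/(16b)$ nodes of $H_k$. Call it *anchored* if, in addition, $Q_k\ne Q_l$ for every other intact $l$. Let
$$S=H\setminus\bigcup_{k\text{ anchored}}(H_k\cap Q_k).$$
Form a new clustering from the sets $H_k\cup(Q_k\cap F_k)$ for anchored $k$, the sets $H_k$ for other $k$, and the restriction of $Y$ to the remaining nodes. We bound the gain in the sum of $W$ over unordered same-cluster pairs.

*Pairs meeting $F$.* Among those that avoid $S$, none is newly joined, and no positive one is newly separated. Those meeting $S$ lose at most $h_0|S|\le\alpha\nu|S|$.

*Pairs inside $H_k$.* Let $B$ range over the parts that $Y$ induces on $H_k$. By (T1) the gain is at least
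$$\frac\nu8\sum_B|B|\Big(1-\frac{|B|}{|H_k|}\Big)\ge\frac\nu8\Big(|H_k|-\max_B|B|\Big)\ge0.$$
This is at least $4\alpha\nu|S\cap H_k|$ if $k$ is anchored or is not intact.

*Pairs between different sets $H_k$.* Any such pair joined by $Y$ meets $S$. Those with exactly one end in $S$ lose at most $\alpha\nu|S|$, by step 3. For those inside $S$, apply (T2) to the normalized indicator matrix of $Q\cap S$, for each cluster $Q$ of $Y$. The gain is at least $-\alpha\nu|S|/2$, plus half the number of negative pairs of this kind that $Y$ joins. If $k$ is intact but not anchored, (T3) supplies $\nu K/4$ such pairs between $H_k$ and some $H_l$. Each pair serves at most two indices. So $k$ is credited with at least $\nu K/16\ge4\alpha\nu|H_k|$.

The total gain is at least $(4-\frac52)\alpha\nu|S|\ge0$. ∎

To carry out step 5, give each $u\in F$ a label: either an index $k$ with $u\in F_k$, or one of $c+2$ colors. The score of a labeling is the sum of $W(u,H_k)$ over nodes $u$ labeled with an index $k$, plus the weight of the equally labeled edges of $\mathcal I$. By (T4), deleting at most $c$ nodes makes a component of $\mathcal I$ a forest. Enumeration and dynamic programming therefore maximize the score in time $n^{O(c)}$.

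Add the nodes labeled $k$ to $H_k$, and split each color class into positive components. Apart from the fixed weight inside the sets $H_k$, this clustering has value at least the score.

Conversely, take the optimum in Lemma 6, and split its clusters inside $F$ into positive components at no loss. Contracting these in $\mathcal I$ keeps the excess at most $c$, so they can be properly colored with $c+2$ colors. This gives a labeling that attains the optimal value. Theorem 1 follows. ∎

### 3.2 Proof of Theorem 2(a)

#### 3.2.1 Proof Outline and Preliminaries

We first show that near-maximizers over $\mathcal F$ are close to $Y^*$. We then construct a core that does not depend on the adversary. Finally we show that Procedure I retains this core and passes its tests.

In Sections 3.2 and 3.3 and Appendix A, implicit constants depend only on $\varepsilon$ and $b$. The notation $o(\cdot)$ refers to $C\to\infty$, uniformly in the other parameters; note that $n\ge s\ge C$. *With high probability* means with probability $1-O(n^{-10})$.

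Put $\rho=p_0\delta$, $d=np_0$, $R=n/K$ and $L=\{v:G(v,V)>4d\}$. In case (a), choose
$$\eta=\varepsilon/100,\qquad\mu=K\rho,\qquad h=\lfloor\eta\mu/2\rfloor,\qquad m=\lfloor h/(2p_0)\rfloor=\Theta(\delta K).$$
The hypotheses give
$$R\le s/C,\qquad d=sR/\delta^2=o(\mu^2),\qquad\delta^{-2}\le e^{(1-20\eta)s/2},\qquad4d\le2nh/m\le6d.\tag{3}$$
Let $E=Z-\mathbb EZ$, and define
$$u_{il}=-\frac{E(i,C_l)}{\rho K_l},\qquad u_i=\max_lu_{il},\qquad w_{kl}=\frac{E(C_k,C_l)}{\rho K_kK_l}.$$
Let $B_0=\{i:u_i>\eta\}$ and $B=\{i:u_i>1-4\eta\}$. By Lemma 12, with high probability
$$|B_0|=o(K),\qquad\sum_{i\in B}u_i=o(\delta K/R),\qquad G(L,V)\le K,\qquad\max_{k,l} w_{kl}\le\eta.\tag{4}$$
By Lemma 10, with high probability all sets $S,T$ of nodes of degree at most $6d$, with $|S|\le m$, satisfy
$$G(S,T)\le\tfrac h2|T|+\tfrac h2\sqrt{|S||T|}.\tag{5}$$

#### 3.2.2 Step 1: Near-Maximizers of the Relaxation

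For $Y\in\mathcal F$ put $D_{ij}=|Y_{ij}-Y^*_{ij}|$. We claim that
$$\langle W,Y^*-Y\rangle\ge\eta\rho\|D\|_1-2\rho n\sum_{i\in B}u_i-4G(L,V).\tag{6}$$
Corrections only increase the left side, so it suffices to treat $W^0$. Let $N=W^0-\mathbb EW^0$, let $\Pi$ project onto the orthogonal complement of the cluster indicators, and put $Y^\perp=\Pi Y\Pi$. Splitting $N$ into $N-\Pi N\Pi$ and $\Pi N\Pi$ gives
$$\langle W^0,Y^*-Y\rangle=\rho\sum_{k,l}\sum_{i\in C_k,\,j\in C_l}(1-u_{il}-u_{jk}-w_{kl})D_{ij}-\langle N,Y^\perp\rangle.$$

The matrix $Y^\perp$ is positive semidefinite with entries in $[-2,2]$. Its trace is $\sum_lD(C_l,C_l)/K_l\le\|D\|_1/K$. Separating the pairs that meet $L$, Lemma 10 and (3) give
$$\langle N,Y^\perp\rangle\le o(\rho)\|D\|_1+4G(L,V).$$

In the double sum, use $u_{il}\le\min\{u_i,1-4\eta\}+u_i\mathbf 1_{i\in B}$. The indicator terms cost at most $2\rho n\sum_Bu_i$. The remaining coefficient is at least $2\eta$ outside $B_0\times B_0$, and at least $2\eta-1$ on it.

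The triangle inequalities give $D_{ij}\le D_{ij'}+D_{jj'}$ whenever $j'$ is in the planted cluster of $j$. Averaging over $j'$ and summing over $i,j\in B_0$ gives
$$D(B_0,B_0)\le2|B_0|\,\|D\|_1/K=o(1)\|D\|_1.$$
This proves (6). Since $K/\rho=\delta K^2/s$, (4) and (6) imply
$$Y\in\mathcal F,\quad \langle W,Y\rangle\ge\langle W,Y^*\rangle-1\quad\Longrightarrow\quad\|Y-Y^*\|_1=o(mK).\tag{7}$$

If $s\ge25\log n$, the tail bounds in Lemma 12 give $B=L=\emptyset$, except with probability $2nRe^{-0.46s}\le n^{-10}$. Then (6) proves the last assertion of Theorem 2.

#### 3.2.3 Step 2: A Core with Small Complementary Components

Start with $B\cup L$, and repeatedly add any node with more than $h$ observed neighbors in the current set. Call the result $F^*$, and put $H^*=V\setminus F^*$. For $v\notin B$ we have $Z(v,C_l)\ge4\eta\mu-1\ge6h$ for every $l$. Hence each $v\in H^*\cap C_k$ satisfies
$$W(v,C_k)\ge6h,\qquad W(v,C_l)\le-6h\ \ (l\ne k),\qquad G(v,F^*)\le h.\tag{8}$$

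**Lemma 7.** *With high probability $|F^*|=o(\delta K/R)$, and each component of $G[F^*]$ has at most $\log n$ nodes.*

*Proof.* Apply (5) to the union of $B\setminus L$ and the first $t\le m/2$ added nodes. It gives $ht\le\frac h2(t+|B|)+G(L,V)$. So $t\le|B|+2K/h=o(\delta K/R)=o(m)$, and the process stops by then. Also $|L|\le K/h$. This proves the size bound.

Let $T$ be a component of size $t$, where $\log n<t=o(\delta K)$. Put $x=etp_0/(2\eta h)=o(1)$. The probability that some $t$-set spans at least $\eta ht$ observed pairs is at most
$$(en/t)^tx^{\eta ht}\le(dx^{\eta h-1})^t\le e^{-12t}.$$

Otherwise at least $(1-2\eta)t$ nodes of $T$ have at most $h$ neighbors in $T$. Each such $v$ belongs to $B\cup L$. Since $h+\rho t\le\eta\mu$, it satisfies
$$G(v,V\setminus T)\ge3d\qquad\text{or}\qquad E(v,C_l\setminus T)\le-(1-5\eta)\rho K_l\ \text{ for some }l.$$
For fixed $T$, these events are independent over $v$ and independent of the pairs inside $T$. By Lemma 12 each has probability at most $\beta=2Re^{-(1-5\eta)^2s/2}$. A union bound over $T$, a spanning tree and the set of such nodes gives, by (3),
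$$\binom nt t^{t-2}p_0^{t-1}2^t\beta^{(1-2\eta)t}\le n\big(2ed\beta^{1-2\eta}\big)^t\le n\big(4es^3e^{-4\eta s}\big)^t\le ne^{-12t}.$$
Sum both bounds over $t>\log n$. ∎

#### 3.2.4 Step 3: Procedure I Succeeds

By (7), the matrix $X$, its thresholded graph and the 4-approximate clustering are all within $o(mK)$ of $Y^*$. By Lemma 4 and $m<K/2$, step 1 produces exactly $r$ sets. After relabeling, they satisfy $\sum_l|P_l\triangle C_l|\le m$.

Let $S$ and $S'$ be the nodes of $H^*$ that are not correctly assigned before and after a round of step 2. By (8), every $v\in S'$ has $G(v,S)\ge5h$. Then (5) gives $|S'|\le|S|/81$. Thus step 2 ends with all of $H^*$ correctly assigned.

Now (8) gives $H\supseteq H^*$. Lemma 7 gives $\kappa\ge K/2$ and the component test. Lemma 10 gives the eigenvalue test, because $h/(2m)\ge p_0$.

Finally, $\|Y_P-Y^*\|_1\le2n|F^*|=o(mK)$. By (7) and Lemma 5, $\hat Y$ is optimal, so $\langle W,\hat Y\rangle\ge\langle W,Y^*\rangle$. A second use of (7) shows that step 6 passes. ∎

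### 3.3 Proof of Theorem 2(b)

If $\tau\ge C^{-1/2}$, case (a) applies with constant $\sqrt C$. So assume $\tau<C^{-1/2}$. We may also assume $\tau d\ge1$, since we can raise $\tau$ to $1/d$ and let the adversary undo the added errors.

Run Procedure II with the true $r$ and $K$, and with
$$\nu=\lfloor Kp_0\rfloor,\qquad g=\min\{n,\lceil2\zeta\nu^2\rceil\},\qquad\text{where }\zeta=C^{-1/4}.$$
Taking $C$ to be an integer, we have $\nu\ge C$ and $\tau d\le2\nu^2/C$.

#### 3.3.1 Step 1: A Core with Almost Acyclic Interactions

Let $G^\times$ consist of the errors between different clusters. Let $G^+$ consist of $G^\times$ and all observed pairs inside clusters. It contains every positive pair, whatever the adversary does. Its edge probabilities are at most $p_0$, and its expected degrees are at most $\nu^2$.

Call $v\in C_k$ a *seed* if any of the following holds:

- $v\in L$, or $G(v,C_k)\notin[0.9\nu,2b\nu]$;
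- $v$ has more than $\zeta\nu$ errors toward a single cluster;
- $v$ has more than $\zeta\nu^2$ errors in total.

Even conditionally on the values of any $h_0$ pairs,
$$\mathbb P(v\text{ is a seed})\le e^{-\sqrt\nu}.\tag{9}$$
Chernoff bounds handle the first and third conditions. For the second, put $j=\lceil\zeta\nu/2\rceil\ge\nu^{3/4}/2$. Its probability is at most $\sum_l(\tau p_0K_l)^j/j!\le\tau d\,e^{-(j-1)}$, because $\tau p_0K_l=o(j)$.

For a set $F$, let $F^{(k)}$ be the union of the components of $G^+[F]$ that meet $C_k$ or have a $G^+$-edge to it. A *reason* for $v\in C_k$ is a node $u\in F$ of one of two kinds.

1. $uv\in G^+$. The *support* of the reason is $\{u\}$.
2. $uv\in G\setminus G^+$ and $u\in F^{(k)}$. Then $u\notin C_k$. Fix a $G^+$-path $u_0,u_1,\dots,u_j=u$ with $j\ge1$, $u_0\in C_k$ and $u_1,\dots,u_j\in F$. The support is $\{u_1,\dots,u_j\}$.

Starting from $F=\emptyset$, add the seeds one at a time. Then repeatedly add a node with more than $h_0$ reasons, and fix $h_0+1$ of them. Break all ties deterministically. Let $F^*$ be the final set, with corresponding sets $F^*_k=(F^*)^{(k)}$. Put $H^*=V\setminus F^*$ and $H^*_k=H^*\cap C_k$. Let $\mathcal I^*$ consist of the observed pairs lying within some $F_k^*$; it contains $G^+[F^*]$.

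**Lemma 8.** *With high probability $|F^*\cap C_k|\le K/\nu^2$ for all $k$, and every component of $\mathcal I^*$ has excess at most $c$.*

*Proof.* If $\nu>\log^3n$, then by (9) there are no seeds with high probability. So assume $\nu\le\log^3n$, which gives $p_0\le2n^{-1/b}\log^3n$. Put $\Lambda=\lceil\log n\rceil$.

For $T\subseteq F^*$ and a set $\mathcal E$ of pairs, let $\mathcal W_{\mathcal E}(T)$ be the smallest set that contains $T$ and, with each non-seed $v$, the supports of its fixed reasons $u$ with $uv\notin\mathcal E$. Lemma 13 shows that, for $|\mathcal E|\le(c+3)|T|$ and $1\le t\le\log^3n$,
$$\mathbb P\big(T\subseteq F^*,\ |\mathcal W_{\mathcal E}(T)|=t\ \big|\ Z_{\mathcal E}\big)\le\nu^{-20t}.\tag{10}$$

*Small components.* Let $\mathcal A$ be the event that all sets $\mathcal W_\emptyset(\{v\})$ and all components of $G^+[F^*]$ have at most $\Lambda$ nodes. If it fails, consider the first node $v$ whose addition violates it. One possibility is that $\Lambda<|\mathcal W_\emptyset(\{v\})|\le1+(h_0+1)\Lambda^2$. The other is that $F^*$ contains a $G^+$-tree $T$ on $\Lambda+1$ nodes with $|\mathcal W_\emptyset(T)|\le\Lambda(\Lambda+1)$.

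The expected number of $G^+$-trees on $\Lambda+1$ nodes is at most $n(4\nu^2)^\Lambda$. So (10), with $\mathcal E$ empty or equal to the tree, shows that $\mathcal A$ holds with high probability. For $1\le|T|\le2\Lambda$ and $|\mathcal E|\le(c+3)|T|$, it also gives
$$\mathbb P(\mathcal A,\ T\subseteq F^*\mid Z_{\mathcal E})\le2\nu^{-20|T|}.\tag{11}$$

*Size.* Apply Markov's inequality to the number of $\Lambda$-subsets of $F^*\cap C_k$. By (11), the probability that $\mathcal A$ holds and $|F^*\cap C_k|>K/\nu^2$ is at most $2(eb\nu^{-18})^\Lambda\le n^{-11}$.

*Excess.* A *skeleton* is a family of components of $G^+[F^*]$, each with a spanning tree, joined into one tree by edges of $\mathcal I^*$. We require each component to meet at most $2c$ joining edges.

A skeleton has the following description in terms of pairs. Order its components $T_i$, of sizes $t_i$, so that each after the first is attached to an earlier one, say $T_j$. Both lie in some $F_k^*$. So each of the two meets $C_k$, or has an auxiliary $G^+$-edge to $C_k\setminus F^*$. Root $T_i$ at the node where this happens.

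We count descriptions with $t=\sum_it_i$ nodes, each weighted by the probability that its pairs are present. The tree shapes and sizes contribute $32^t$, the first root contributes $n$, and the spanning tree edges contribute at most $\nu^{2t}$. Each attachment contributes at most:

- $t_j^2t_i$, for the ends of the joining edge and the node of $T_j$ that reaches $C_k$;
- $1+2c+\nu^2$ for $k$, which is determined by that node, by one of its earlier auxiliary edges, or by a new one;
- $bK(1+\nu^2)p_0\le\nu^4$, for the root of $T_i$, its auxiliary edge and the presence of the joining edge.

Since $\prod_it_i^{4c+1}\le e^{(4c+1)t}$, the total is at most $n\nu^{9t}$. A description uses at most $3t$ pairs. By (11), with high probability no skeleton has size in $(\Lambda,2\Lambda]$. On $\mathcal A$, removing leaf components then shows that none has size above $\Lambda$.

Suppose a component of $\mathcal I^*$ has excess at least $c$. Extend spanning trees of its $G^+$-components to a spanning tree, and choose $c$ other edges. The smallest subtree of components containing their ends has at most $2c$ leaves, so it is a skeleton. The $c$ additional observed pairs multiply the count above by at most $(\Lambda^2p_0)^c\le n^{-12}$. By (11), this has probability $O(n^{-11})$. ∎

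#### 3.3.2 Step 2: Locating the Clusters

We use the fact that a graph of maximum degree $\Delta$, oriented with out-degrees at most $h_0$, has norm at most $2\sqrt{h_0\Delta}$. By Lemma 8, $\mathcal I^*$ has an orientation with out-degrees at most $c+1\le h_0$. Each node of $H^*$ has at most $h_0$ reasons in $F^*$, and we orient those pairs away from it. It follows that the positive pairs in $V_0$ that meet $F^*$ form a graph of norm $O(\sqrt g)=o(\nu)$. Note also that $H^*\subseteq V_0$.

Apply Lemma 9 to $G^\times$, and with $a=11b$ to each $G[C_k]$, deleting the pairs that meet $F^*$. The size bound in Lemma 8 permits this. With high probability,
$$\|G[H_k^*]-p_0J\|=O(\sqrt\nu)\ \text{ for all }k,\qquad\|(G^\times-\mathbb EG^\times)[H^*]\|=o(\nu).\tag{12}$$
The negative pairs inside $H_k^*$ have maximum degree at most $\zeta\nu$, and $|C_k\setminus H^*|=o(K)$. Hence, entrywise on $V_0$,
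$$p_0Y^*+N_1\le A^+\le p_0Y^*+\tau p_0J+N_2,\qquad\text{with }\|N_1\|,\|N_2\|=o(\nu).\tag{13}$$

We show by induction that each round of step 1 finds a new cluster, up to $o(K)$ nodes. Take $K'$ nodes of $H^*$ in a cluster not yet found. The all-ones matrix on them, divided by $K'$, is feasible and has value at least $p_0K'-o(\nu)$. By (13), the optimizer therefore has $\langle Y^*,X\rangle\ge(1-o(1))K'$.

Rows with $X_{ii}<n^{-2}$ carry at most $1/n$ of the trace. So some candidate vector puts mass $(1-o(1))K'$ on one cluster, and the selected $x$ has $x^\top A^+x\ge(1-o(1))p_0K'^2$. By (13), $\sum_lx(C_l)^2\ge(1-o(1))K'^2$. Thus $x$ also puts all but $o(K)$ of its mass on one cluster. The last constraint of the program forces this cluster to be new; call it $C_l$.

Since $\|N_ix\|_2^2=o(\nu^2K)$, thresholding at $\nu/4$ gives $|S_l\triangle C_l|=o(K)$. This bound does not depend on the round.

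In step 2, let $U$ and $U'$ be the set $(S_l\triangle C_l)\cap H^*$ before and after an update. A node of $U'$ is not a seed and has at most $h_0$ $G^+$-neighbors in $F^*$. It therefore has at least $\nu/4$ positive neighbors in $U$. By (13),
$$\tfrac\nu4|U'|\le2p_0|U||U'|+o(\nu)\sqrt{|U||U'|}.$$
As $|U|=o(K)$, we get $|U'|\le|U|/2$. Also $H_l^*$ induces minimum positive degree above $\nu/2$. Thus step 2 ends with
$$H_l\cap H^*=H_l^*,\qquad H_l\setminus H^*\subseteq F_l^*.\tag{14}$$
For the inclusion, suppose $H_l$ met a component of $G^+[F^*]$ outside $F_l^*$. The intersection would have minimum degree at least $\nu/2$, contradicting the orientation above.

#### 3.3.3 Step 3: Procedure II Succeeds

While (14) holds, we have $F\subseteq F^*$ and $F_k\subseteq F_k^*$. A node $v\in H_k^*$ then satisfies the last condition of step 3. It also satisfies
$$W(v,H_k)\ge0.9\nu-2\zeta\nu-2h_0,\qquad G(v,H_k)\le2b\nu+h_0,\qquad A^+(v,H_l)\le\zeta\nu+h_0\ \ (l\ne k).$$
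So no node of $H^*$ is removed, and (14) persists. We now check the tests.

(T1) The observed pairs in $H_k$ that meet $F^*$ have maximum degree at most $3b\nu$, and an orientation with out-degrees at most $h_0$. Their norm is thus $O(\sqrt\nu)$. Counting them gives $|H_k\setminus H^*|\le4h_0|H_k|/\nu$, so $|H_k|=(1+o(1))K_k$. With (12) we obtain $\|W[H_k]-p_0J\|=o(\nu)$. All row sums of $W[H_k]$ are at least $\nu/2$. So its Laplacian is at least $\nu/2-o(\nu)$ on vectors orthogonal to the constants.

(T2) On pairs meeting $F^*$, drop the negative part of $M$. The positive part has norm $o(\nu)$. Between different sets $H_k^*$,
$$M\le A^+-2\tau A^-\le2(G^\times-\tau G).$$
On pairs between clusters, $\mathbb EG^\times=\tau\,\mathbb EG$. By (12) and Lemma 10, the right side, restricted to these pairs of $H^*$, has norm $o(\nu)+O(\tau\sqrt d)=o(\nu)$. Since $X$ is nonnegative and positive semidefinite with trace one, $\langle M,X\rangle\le o(\nu)$.

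(T3) With high probability, for all $k\ne l$, $S\subseteq C_k$ and $T\subseteq C_l$, the number of correct observations between $S$ and $T$ is within $\nu^{3/4}K$ of $(1-\tau)p_0|S||T|$. Indeed, the failure probability is at most $n^24^{bK}e^{-\Omega(\sqrt\nu K)}$. So only $o(K)$ nodes of $C_k\cup C_l$ have more than $2b\nu$ such pairs to the other side. Deleting them and $F^*$ leaves at least $(1-o(1))\nu K$ negative pairs.

(T4) This follows from $\mathcal I\subseteq\mathcal I^*$ and Lemma 8. ∎

## 4 Conclusion

Disagreements can be minimized exactly, with a certificate, from too few observations to recover the planted clusters. The factor $\log n$ needed for recovery is replaced by $\log(1/\delta)$, even with polynomially many clusters.

Our algorithm is considerably slower than that of CJSX. It remains open whether case (b) extends to arbitrary cluster sizes, and whether (2) is necessary without an adversary.

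## Appendix A. Technical Lemmas

**Lemma 9** (Le, Levina and Vershynin, 2017, Theorem 2.1). *Let $A$ be a graph on $n'$ nodes with independent edges of probabilities $p_{ij}$, and let $d'=n'\max p_{ij}$. For $a\ge1$, the following holds with probability at least $1-n'^{-a}$. Whenever the edges meeting a set of at most $10n'/d'$ nodes are deleted, leaving a graph $A'$ of maximum degree $\Delta$, we have $\|A'-\mathbb EA\|\le C_0a^{3/2}(\sqrt{d'}+\sqrt\Delta)$. Here $C_0$ is absolute.*

**Lemma 10.** *With high probability, $G-p_0J$ restricted to the nodes of degree at most $6d$ has norm $O(\sqrt d)$. Moreover, deleting from $W^0$ the pairs that meet $L$ leaves a matrix within $O(\sqrt d)$ of $\mathbb EW^0$ in spectral norm.*

*Proof.* If $|L|>10/p_0$, some $j=\lceil10/p_0\rceil$ nodes meet more than $2dj$ observed pairs. This has probability at most $2^ne^{-dj/3}\le e^{-n}$. Otherwise apply Lemma 9, with subsets of $L$, to $G$ and to the positive graph $(W^0+G)/2$. ∎

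**Lemma 11** (a special case of Finner, 1992). *If the pairs are independent and $f_v\ge0$ depends only on the pairs at $v$, then $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^2)^{1/2}$.*

By Markov's inequality, variables $X_v\ge0$ of this kind satisfy, with probability at least $1-n^{-10}$,
$$\sum_vX_v\le\tfrac12\sum_v\mathbb E(e^{2X_v}-1)+10\log n.\tag{15}$$

**Lemma 12.** *In case (a), for $S\subseteq C_l$ and $x\in[0,1]$,*
$$\mathbb P\big(E(v,S)\le-x\rho K_l\big)\le e^{-x^2s/2},\qquad\mathbb P\big(G(v,V)\ge3d\big)\le e^{-d}\le e^{-s}.$$
*Moreover, (4) holds with high probability.*

*Proof.* For $0\le\theta\le\delta$, comparing power series gives
$$\log\mathbb Ee^{-\theta E_{ij}}\le p_0\big(\cosh\theta-1-\delta(\sinh\theta-\theta)\big)\le p_0\theta^2/2.$$
So $u=-E(v,S)/(\rho K_l)$ satisfies $\mathbb Ee^{\lambda u}\le e^{\lambda^2/(2s)}$ for $0\le\lambda\le s$. Taking $\lambda=xs$ proves the first bound. The second is Chernoff's.

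Similarly, $\log\mathbb Ee^{\theta E_{ij}}\le p_0\theta^2$ for $0\le\theta\le1$. Thus $\mathbb P(w_{kl}>\eta)\le e^{-\eta^2sK/8}\le e^{-n}$.

If $s\ge24\eta^{-2}\log n$, then $B_0=B=L=\emptyset$ with high probability. Otherwise $R\le\log n$. Since $\delta K\ge\sqrt{sK}\ge\sqrt n$, we then have $\log n=o(\delta K/R)$. Apply (15) three times.

- For $X_v=\mathbf 1_{v\in B_0}$, the sum of expectations is $O(KR^2e^{-\eta^2s/2})=o(K)$.
- For $X_v=u_v\mathbf 1_{v\in B}$, put $x=1-4\eta$ and use $e^{2u}\mathbf 1_{u>x}\le e^2e^{xs(u-x)}$ for each $u_{vl}$. The sum is $O(nRe^{-0.46s})$. This is $o(\delta K/R)$, because $1/\delta\le e^{s/4}$ and $R\le s$.
- For $X_v=G(v,V)\mathbf 1_{v\in L}/8$, each expectation is at most $e^{-3d}\,\mathbb Ee^{G(v,V)}\le e^{-d}$. The sum is $o(K)$. ∎

**Lemma 13.** *In the setting of Section 3.3 with $\nu\le\log^3n$, inequality (10) holds.*

*Proof.* We explore the event and count the possible records. Initially the pairs of $\mathcal E$ are *revealed*, and their ends and the nodes of $T$ are *named*. Visit the named nodes in order of naming. Record whether the current node $v$ lies in $\mathcal W_{\mathcal E}(T)$, and call it *marked* if so. If $v$ is a marked non-seed, reveal the pairs and paths of its fixed reasons $u$ with $uv\notin\mathcal E$, naming the new nodes.

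Three kinds of move suffice to record this.

- A *step* is a $G^+$-edge from $v$ to a new node.
- A *loop* is a $G^+$-path of $j+1\ge2$ new nodes, starting in the cluster of $v$, together with an observed pair from its end to $v$.
- An *ear* is a path between two named nodes, possibly equal, whose interior nodes are new. Its pairs were unrevealed. The last is observed, and the others lie in $G^+$. An ear may come with one *tail*, a $G^+$-path from a named node through new nodes.

Indeed, a reason of the first kind is a step, an ear, or already revealed. For a reason of the second kind, $uv$ is still unrevealed: outside $\mathcal E$, a pair of $G\setminus G^+$ is revealed only as a reason for whichever end entered $F^*$ later. If all the $u_i$ are new, we have a loop. Otherwise, cut $v,u_j,\dots,u_0$ at its named nodes. This yields at least one ear, at most one tail, and pairs already revealed.

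At most $M=(h_0+2c+8)t$ nodes are named. The *weight* of a record is the probability that its newly revealed pairs are as recorded. Put $x=1/(10\nu^2)$ and $y=n^{1/(2b)}$. Multiply the weight by $x$ for each new node and by $y$ for each ear. Whatever the history, the possible next moves then have total modified weight at most
$$\nu^2x+\sum_{j\ge1}bKp_0\,\nu^{2j}x^{j+1}+O(M^3p_0y)\le\tfrac12.$$
Each named node has two possible marks and a sequence of moves, so it contributes a factor of at most $4$. Hence all records have total weight at most $(40\nu^2)^M$. Those with more than $t$ ears have total weight at most $(40\nu^2)^My^{-t}$.

Consider a record with at most $t$ ears. Every loop names a marked node, so there are at most $t$ loops. Unmarked new nodes occur only in loops and tails, at most one in each. So there are at most $3t$ new nodes. Each move reveals one pair per new node, and an ear reveals one more. In total, at most $(c+7)t\le h_0t/4$ pairs are revealed.

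At least $t/2$ marked nodes therefore meet at most $h_0$ revealed pairs. They must all be seeds. By (9) and Lemma 11, this has conditional probability at most $e^{-t\sqrt\nu/4}$. The probability in (10) is thus at most
$$(40\nu^2)^M\big(y^{-t}+e^{-t\sqrt\nu/4}\big)\le\nu^{-20t}.\qquad∎$$

## Appendix B. Proof of Theorem 3

We hide a worst-case instance among nodes that their own cluster repels. Hiding hard instances in semirandom inputs goes back to Feige and Kilian (2001); see also Feige and Grinberg (2020). In this appendix, limits are as $n\to\infty$. Let $|C_1|=K$ and $\nu=Kp_0=s/\delta^2\ge\log^{32}n$.

**The hard instance.** Minimizing disagreements is NP-hard on fully observed graphs of maximum degree six (Komusiewicz and Uhlmann, 2012). Given such a graph, retain only the negative pairs at distance at most $13$. The result has bounded degree and the same optimum. To see this, take an optimum whose clusters are positively connected. In a cluster with at least $14$ nodes, every node has at least seven retained negative pairs and at most six positive ones, so it should leave. Smaller clusters contain no discarded pair.

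Replace each retained pair by a path of length $\lceil\log n\rceil$. The path has one negative edge if the pair was negative, and none otherwise. This also preserves the optimum. Call the signed graph $\Gamma$, and choose $n$ polynomially large so that $\Gamma$ has $t\le n^{\gamma/3}$ nodes.

**Repelled nodes.** Fix $T_0\subseteq C_1$ of size $\lceil K/\log^2n\rceil$. Call $v\in T_0$ *repelled* if $Z(v,C_1\setminus T_0)\le-\sqrt\nu$. These events are independent. The sum has mean at most $\sqrt{\nu s}$ and variance $\sigma^2=(1-o(1))\nu$.

We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). It says that a sum of independent, centered, uniformly bounded variables exceeds $y\sigma$ with probability at least $e^{-(1+o(1))y^2/2}$, provided $y\to\infty$ and $y=o(\sigma)$. Taking $y^2=(4-3\varepsilon/4)\log(1/\delta)$ shows that each node is repelled with probability at least $\delta^{2-\varepsilon/4}$.

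The expected number of repelled nodes is therefore at least $\log^2n/p_0$. With probability $1-o(1)$ there are at least $N=\lceil\log n/p_0\rceil$ of them. Let $U$ be the first $N$. The pairs inside $T_0$ are still unexposed.

**Planting.** Choose a uniform injection $\phi:V(\Gamma)\to U$, with image $T$. Overwrite $Z$ inside $T$ by $-1$ on the edges of $\phi(\Gamma)$ and by $0$ elsewhere. We show that this changes the law of $Z$ by $o(1)$ in total variation.

Let $\mathcal L$ be the likelihood ratio, let $a=p_0\tau\ge1/n$, and let $\psi$ be an independent copy of $\phi$. Then
$$\mathbb E\mathcal L^2\le(1-p_0)^{-t^2}\sum_{Q\subseteq E(\Gamma)}a^{-|Q|}\,\mathbb P\big(\phi(Q)\subseteq\psi(E(\Gamma))\big).$$
By bounded degree, there are at most $te^{O(j)}$ connected edge sets on $j$ nodes. As a component of $Q$, each contributes a factor of at most $te^{O(j)}N^{-j}$ to the probability. It has at most $j-1+O(j/\log n)$ edges, since deleting one edge from each complete subdivided path leaves a forest. As $Na=\Omega(\log n)$ and $t^2p_0\to0$,
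$$\mathbb E\mathcal L^2\le(1+o(1))\exp\Big(t^2a\sum_{j\ge2}\big(O(1)/(Na)\big)^j\Big)=1+o(1).$$

Now correct all errors except the negative edges of $\phi(\Gamma)$ and the errors between $T$ and $C'=C_1\setminus T$. This instance can be sampled in polynomial time. In the true model, an adversary can draw $\phi$ from its conditional law given $Z$ under the planted distribution, and make the same corrections. It does nothing if that law is undefined. The two instances are within $o(1)$ in total variation. So the assumed algorithm solves the sampled one with probability at least $3/4-o(1)$.

**Reading off the optimum.** By Bernstein's inequality and union bounds, the following hold before overwriting, with probability $1-o(1)$.

- Every $v\in T$ has $Z(v,T_0\setminus T)\le\sqrt\nu$. Here the mean is $o(\sqrt\nu)$ because $s\le2\log n$, and the variance is $O(\nu/\log^2n)$.
- Every node has at most $\nu/20$ observed neighbors in $T_0$.
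- Every $P\subseteq C_1$ with $|P|\le K/2$ has $G(P,C_1\setminus P)\ge\nu|P|/4$.

We use these facts only on pairs that were not overwritten. The first gives $A^-(v,C')\ge A^+(v,C')$ for $v\in T$.

We claim that the minimum number of disagreements is $\operatorname{opt}(\Gamma)+A^+(T,C')$. This value is attained by clustering $T$ optimally on its own and keeping $C',C_2,\dots,C_r$.

For the lower bound, take any clustering. Let $Q$ be the largest part it induces on $C'$, and put $S=C'\setminus Q$. Each $v\in T$ has at least $A^+(v,C')-G(v,S)$ disagreements with $Q$, whether or not it joins $Q$. These total at least $A^+(T,C')-\nu|S|/20$. Every other part $P$ of $C'$ has $G(P,C'\setminus P)\ge\nu|P|/5$, so there are at least $\nu|S|/10$ disagreements inside $C'$. There are at least $\operatorname{opt}(\Gamma)$ inside $T$. Adding these proves the claim.

We can therefore compute $\operatorname{opt}(\Gamma)$ in randomized polynomial time, with success probability at least $2/3$. ∎
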